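# Gradient flow at the interpolation threshold of the Gaussian covariate model: random learning curves and the exact range of the deterministic formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Bodin and Macris derived a deterministic formula for the test error of gradient flow in the Gaussian covariate model, at fixed times and in the proportional limit. We determine where this formula stops being true and what replaces it. The data are Gaussian and the flow starts at zero. The covariance, teacher, dimension, regularization and training time may depend arbitrarily on the sample size $n\to\infty$.

One explicit number $\Delta$ separates two regimes. If $\Delta\to\infty$, the formula holds with an error that is negligible against the corresponding ridge risk. If $\Delta$ stays bounded, the rescaled test error converges along subsequences, and we identify every limit in terms of the hard-edge point process of real Wishart matrices. When label noise makes up a non-vanishing share of the target, the formula is correct in ratio if and only if $\Delta\to\infty$, and otherwise no deterministic formula is. For $p\asymp n$ well-conditioned features and such a target, it fails exactly in the window $|p-n|=O(1)$, $\lambda=O(n^{-2})$, $t\gtrsim n^2$. There the learning curve is an explicit random series. The same series describes sufficiently sharp multiple-descent peaks.

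## 1 Introduction

### 1.1 Preliminaries

Exact learning curves for least-squares gradient flow were computed by Ali et al. (2019), Advani et al. (2020) and Bodin & Macris (2021). Bodin & Macris (2022) unified such calculations in the Gaussian covariate model. Their Result 2.1 gives the test error as a contour integral, and they use it to follow the growth of double and multiple descent peaks. Their derivation assumes that traces concentrate, and also that the answer remains valid without regularization.

Much has been established since. Atanasov et al. (2025) derived two-point deterministic equivalents for the dynamics. Stark & Dörnemann (2026) proved two-resolvent estimates at a fixed distance from the positive axis, and Stark et al. (2026) treated spectral filters in the proportional regime. Cheng & Montanari (2024) and Misiakiewicz & Saeed (2024) obtained dimension-free results for ridge regression.

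The closest work is Cheng (2026), which proves dimension-free equivalents for analytic filters, including gradient flow. It gives rates and allows non-Gaussian data. It works at the bulk scale of the spectrum: at an interpolation threshold, its stability condition keeps the spectral parameter above a small power of $1/n$. Li & Goldenfeld (2026) study the threshold as a phase transition of the mean-field equations.

These works approximate the error by a deterministic quantity. The top of a peak, however, is produced by a few eigenvalues of order $n^{-2}$, which do not average. This is visible in the classical inverse-Wishart formulas for fully trained least squares (Breiman & Freedman, 1983; Belkin et al., 2020). Here we obtain the time evolution in that regime, for every covariance.

### 1.2 Model description

**Generative data model.** We use the model of Bodin & Macris (2022). A latent vector $z\sim\mathcal N(0,I_d/d)$ gives features $A^Tz$ and a label $z^TB\beta^*$. The $n$ latent training vectors are the rows of $Z$. Put
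$$G=\sqrt d\,Z,\qquad U=AA^T/d,\qquad \theta=B\beta^*/\sqrt d .$$
Our $U$ is theirs divided by $d$. By rotation invariance we take $U=\operatorname{diag}(u_1\ge\dots\ge u_d\ge0)$. The columns $g_j$ of $G$ are independent standard Gaussian vectors. The labels are $Y=G\theta$, and the Gram matrix of $\hat X=ZA$ is $K=GUG^T$.

The part of the target that the student cannot see acts as label noise. Its variance is $\sigma^2=\sum_{j:u_j=0}\theta_j^2$.

**Gradient flow and test error.** Let $\dot\beta_t=\hat X^T(Y-\hat X\beta_t)-\lambda\beta_t$ with $\beta_0=0$ and $\lambda\ge0$. With $\varphi_t(x)=(1-e^{-tx})/x$, the solution is $\beta_t=\hat X^T\varphi_t(K+\lambda)Y$. The test error is therefore
$$\mathcal E_{\rm gen}(t)=|v_t|^2,\qquad v_t=\theta-UG^T\varphi_t(K+\lambda)G\theta .$$
We allow $t\in(0,\infty]$ and assume $\nu:=\lambda+1/t>0$. Remark 3 treats $\nu=0$.

Multiplying $U,\lambda,1/t$ by a common positive factor leaves the error unchanged. Multiplying $\theta$ by $c$ multiplies the error by $c^2$. We call these two operations *rescalings*.

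### 1.3 Contributions

1. Our main result is the limit law of the test error in the critical regime, for arbitrary covariance and teacher (Result 2.2). It reduces to a closed series when no single covariance eigenvalue dominates (Result 2.3).
2. We prove the deterministic formula throughout the complementary regime (Result 2.1). For noisy targets, this gives a necessary and sufficient condition for its validity (Result 2.4).
3. We apply the results to double descent, multiple descents and kernel spectra (Section 3).

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_\kappa$ for the $L^\kappa$ norm. The coordinate vectors are $\mathbf 1_j$, and $a_\pm=\max(\pm a,0)$.

## 2 Main results

There is a compactly supported measure $\mu$ of mass $n$ on $[0,\infty)$ whose transform $m(z)=\int d\mu(x)/(x+z)$ solves
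$$n=zm+\sum_j\frac{u_jm}{1+u_jm},\qquad z\notin(-\infty,0] \tag{1}$$
(Silverstein & Bai, 1995). Define
$$b_j(z)=\frac1{1+u_jm(z)},\qquad \Delta=n-\sum_j\big(1-b_j(\nu)\big)^2,\qquad |\theta|_*^2=\sum_j|\theta_j|^2b_j(\nu)^2 .$$
The number $\Delta$ counts residual degrees of freedom. Its order can be found without solving (1). With $S_p=\sum_{j\le p}1/u_j$ and $T_p=\nu+\sum_{j>p}u_j$, Appendix A shows that
$$\Delta\ \le\ \min_{0\le p\le\operatorname{rank}U}\Big\{|p-n|+2\sqrt{S_pT_p}\Big\}\ \le\ 6\Delta . \tag{2}$$

Let $\Gamma$ be the upward contour made of the rays $\arg w=\pm2\pi/3$, $|w|\ge1$, joined by the unit arc through $1$. Write
$$\langle f\rangle=\frac1{2\pi i}\int_\Gamma e^w f(\lambda+w/t)\,\frac{dw}w .$$
Then $\langle1\rangle=1$, and $\langle(x+z)^{-1}\rangle=\varphi_t(x+\lambda)$ for $x\ge0$. Hence
$$v_t=\langle T(z)\theta\rangle,\qquad T(z)=I-UG^T(K+z)^{-1}G. \tag{3}$$

### 2.1 Time evolution in the self-averaging regime

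Put $m[z,z']=\int d\mu(x)/((x+z)(x+z'))$ and
$$\Phi(z,z')=\frac{n\,m[z,z']}{m(z)m(z')},\qquad F(z,z')=\Phi(z,z')\sum_j\theta_j^2\,b_j(z)b_j(z').$$
Let $\bar{\mathcal E}_{\rm gen}(t)$ be the result of applying $\langle\cdot\rangle$ to $F$ in both variables. This is the formula of Bodin and Macris at finite size (Appendix A). The value $F(\nu,\nu)=n|\theta|_*^2/\Delta$ is the predicted ridge risk at penalty $\nu$.

**Result 2.1.** *Along any sequence of models and times with $\theta\neq0$ and $\Delta\to\infty$,*
$$\mathbb E\big|\mathcal E_{\rm gen}(t)-\bar{\mathcal E}_{\rm gen}(t)\big|=o\big(n|\theta|_*^2/\Delta\big).$$

**Remark 1.** A deterministic initialization $\beta_0\neq0$ replaces $\theta$ in (3) by $\theta-(1-\lambda/z)\theta_0$, where $\theta_0=A\beta_0/\sqrt d$. Our proof is bilinear, so Result 2.1 extends with this substitution in $F$ and with $|\theta|_*^2+|\theta_0|_*^2$ in the error. For $\lambda=0$, all our results apply to $\theta-\theta_0$.

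### 2.2 Time evolution in the critical regime

Split the coordinates at an index $p$ with $u_p>0$ into a *head* and a *tail*. For $i,j\ge1$ put
$$\alpha_i^{(n)}=\frac1{u_{p+1-i}},\quad h_i^{(n)}=\frac{\theta_{p+1-i}}{u_{p+1-i}},\qquad \gamma_j^{(n)}=u_{p+j},\quad e_j^{(n)}=\theta_{p+j},$$
with value zero when the index is out of range.

**Assumptions 2.1 (Critical window).** *As $n\to\infty$, after rescaling:*

1. *$p-n=a$ is a fixed integer, $t\to\tau\in(0,\infty]$ and $\lambda\to\ell\in[0,\infty)$.*
2. *The four sequences converge termwise to $\alpha_i,h_i,\gamma_j,e_j$. The sums $\sum\alpha_i^{(n)}$, $\sum (h_i^{(n)})^2$, $\sum\gamma_j^{(n)}$, $\sum (e_j^{(n)})^2$ have finite limits. We write these limits as $\sum_{i\ge0}\alpha_i$, $\sum_{i\ge0}h_i^2$, $\sum_{j\ge0}\gamma_j$, $\sum_{j\ge0}e_j^2$, which defines $\alpha_0,h_0,\gamma_0,e_0\ge0$.*
3. *If $a>0$, then $\alpha_0+\alpha_a>0$. If $a<0$, then $\ell+1/\tau+\gamma_0+\gamma_{|a|}>0$.*

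The terms of index zero record mass that is spread over a growing number of coordinates.

We use one known limit theorem. For fixed $a$ and $N$, the $N$ smallest nonzero singular values of an $n\times(n+a)$ standard real Gaussian matrix, multiplied by $\sqrt n$, converge jointly in law to the first $N$ points of a process $0<s_1<s_2<\cdots$ (Ramírez & Rider, 2009, Theorem 1; see also Edelman, 1988, and Forrester, 1993). This is the *hard-edge process*.

Let $\xi_0,\xi_1,\dots$ be standard Gaussian sequences indexed by *modes* $k>-a_+$. Let $\eta_0,\eta_1,\dots$ be standard Gaussian sequences indexed by $k>-a_-$. Take them independent of each other and of $(s_k)$. Define, entry by entry,
$$P=\alpha_0I+\sum_{i\ge1}\alpha_i\xi_i\xi_i^T,\quad Q=\gamma_0I+\sum_{j\ge1}\gamma_j\eta_j\eta_j^T,\quad \mathbf h=\sum_{i\ge0}h_i\xi_i,\quad \mathbf e=\sum_{j\ge0}e_j\eta_j .$$
Set $(\mathsf Sx)_k=s_kx_k$ for $k\ge1$ and $(\mathsf Sx)_k=0$ for $k\le0$. Let $(r^N(z),x^N(z))$ solve the finite system obtained by restricting
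$$(z+Q)\,r-\mathsf Sx=\mathbf e,\qquad \mathsf S^Tr+Px=\mathbf h \tag{4}$$
to the modes $k\le N$. Let $x^N_\tau=\langle x^N\rangle$, computed with $(\ell,\tau)$ in place of $(\lambda,t)$.

**Result 2.2.**

*(i) Under Assumptions 2.1, $x_\tau^N$ is almost surely well defined. As $N\to\infty$ it converges in probability, in Euclidean norm, to a square-summable sequence $x_\tau$, and*
$$\mathcal E_{\rm gen}(t)/n\ \longrightarrow\ |x_\tau|^2\qquad\text{in law.}$$

*(ii) If moreover $e_0^2+\sum_{j\ge1:\gamma_j=0}e_j^2>0$, this law has no atoms.*

*(iii) Every sequence with $n\to\infty$, $\theta\ne0$ and bounded $\Delta$ has a subsequence that satisfies Assumptions 2.1 under the rescaling $m(\nu)=|\theta|_*=1$.*

**Result 2.3.** *Under Assumptions 2.1, suppose that $\alpha_0=1$ and $\alpha_1=\gamma_1=0$. Put $\bar e^2=\sum_{j\ge0}e_j^2$, $\bar h^2=\sum_{i\ge0}h_i^2$ and $\phi_k=\varphi_\tau(s_k^2+\ell+\gamma_0)$. Then the limit has the law of*
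$$\bar h^2\chi^2_{a_+}+\sum_{k\ge1}\Big(\bar e\,s_k\phi_k\,\omega_k+\bar h\,(1-s_k^2\phi_k)\,\omega_k'\Big)^2 ,$$
*where $\omega_k,\omega_k'$ are standard Gaussians, independent of each other, of $\chi^2_{a_+}$ and of $(s_k)$, and $\chi^2_{a_+}$ is independent of $(s_k)$. For $\bar h=0$ this equals $\bar e^2\mathcal L_a(\tau,\ell+\gamma_0)$, where*
$$\mathcal L_a(\tau,\rho)=\sum_{k\ge1}\omega_k^2\,s_k^2\left(\frac{1-e^{-\tau(s_k^2+\rho)}}{s_k^2+\rho}\right)^2. \tag{5}$$

**Remark 2.** The matrices and sources in (4) do not depend on $(t,\lambda)$. The proof therefore gives joint convergence for finitely many pairs $(t,\lambda)$ that satisfy the assumptions.

**Remark 3.** For $\lambda=0$ and a fixed model, $\mathcal E_{\rm gen}(t)$ converges almost surely as $t\to\infty$. Letting $t$ grow fast enough with $n$ shows that the case $\tau=\infty$, $\ell=0$ also covers the minimum-norm least-squares estimator.

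### 2.3 The exact range of the deterministic formula

**Result 2.4.** *Let $n\to\infty$ and $\theta\ne0$. Suppose $\sigma^2\ge c|\theta|_*^2$ for a fixed $c>0$, as holds whenever the signal-to-noise ratio is bounded. The following are equivalent:*

*(a) $\Delta\to\infty$;*

*(b) $\mathcal E_{\rm gen}(t)/\bar{\mathcal E}_{\rm gen}(t)\to1$ in probability;*

*(c) $\mathcal E_{\rm gen}(t)/c_n\to1$ in probability for some deterministic sequence $c_n$.*

## 3 Applications and examples

### 3.1 Regression of a noisy linear function

**Model.** Let $U$ have rank $p\asymp n$, with all nonzero eigenvalues of order $1/n$. Suppose $|\theta|=O(1)$ and $\sigma^2\to\sigma_0^2>0$. This covers the noisy ridgeless and mismatched models of Bodin and Macris. Conditionally on the weights, it also covers their Gaussian-equivalent random features model with a nonlinear activation.

**Analytic result.** For $\nu\le1$, (2) gives $\Delta\asymp|p-n|+n\sqrt\nu$, and $\Delta$ increases with $\nu$. By Result 2.4, the deterministic formula is correct in ratio if and only if
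$$|p-n|+n^2\lambda+n^2/t\to\infty .$$

Now let $p-n=a$, and rescale by $S_p\asymp n^2$. Then $\alpha_0=1$, $\alpha_1=\gamma_0=\gamma_1=\bar h=0$ and $\bar e=\sigma_0$. If $t/S_p\to\tau\in(0,\infty]$ and $\lambda S_p\to\ell<\infty$, then
$$\mathcal E_{\rm gen}(t)/n\to\sigma_0^2\,\mathcal L_a(\tau,\ell)\qquad\text{in law.}$$
The covariance enters only through the time unit $S_p$. For $\ell=0$, the $k$-th mode switches on near time $S_p/s_k^2$ and adds $n\sigma_0^2\omega_k^2/s_k^2$ to the error.

The endpoint can be identified from the isotropic pure-noise case, where $\mathcal E_{\rm gen}(\infty)/\sigma^2$ has the classical law $1+\chi^2_{\min(n,p)}/\chi^2_{|a|+1}$. Thus $\mathcal L_a(\infty,0)$ has the law of $1/\chi^2_{|a|+1}$. The deterministic formula predicts the constant $1/|a|$.

### 3.2 Multiple descents in a noiseless non-isotropic model

**Model.** Take $L$ blocks of size $q=d/L$, with variances $u=\Lambda^{-i}/d$ for $i=0,\dots,L-1$ and some $\Lambda>1$. Take $\theta_j^2=1/d$ and $\lambda=0$. Bodin and Macris found peaks near $n=kq$ for large $\Lambda$. Fix $L$ and $1\le k<L$, and let $n=kq-a$.

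**Analytic result.** If $\Lambda=o(q^2)$, then (2) gives $\Delta\to\infty$ at all times, and Result 2.1 applies. Suppose instead that $q^2/\Lambda\to\rho<\infty$. Split at $p=kq$ and rescale by $S_p$. Then $\gamma_0=\rho$ and $\bar e^2=1-k/L$. For $t/S_p\to\tau\in(0,\infty)$,
$$\mathcal E_{\rm gen}(t)/n\to(1-k/L)\,\mathcal L_a(\tau,\rho)\qquad\text{in law.}$$
Each such peak follows the same law as the double descent peak. The blocks not yet learned supply both the noise and the ridge penalty.

### 3.3 Kernel spectra with Gaussian features

If $u_j\asymp j^{-b}$ for $j\le2n$, with $b>0$ fixed, then (2) gives $\Delta\asymp n$. Result 2.1 then holds at all times.

Geometric decay behaves differently. Let $u_j=\varrho^j$ for $j\le 2n$, with $0<\varrho<1$. Take a fixed square-summable teacher, and add one coordinate of fixed label noise. Let $\lambda=0$ and $t\varrho^n\to\tau\in(0,\infty]$. Assumptions 2.1 hold with $a=0$, $\alpha_i=\varrho^{i-1}$, $\gamma_j=\varrho^j$ and $\alpha_0=\gamma_0=0$. So $\mathcal E_{\rm gen}(t)/n$ has a limit without atoms, although the model has twice as many features as samples.

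## 4 Conclusion

Every sequence of Gaussian covariate models with $n\to\infty$ and a nonzero teacher has a subsequence covered by Result 2.1 or by Result 2.2. For noisy targets, this determines the test error to leading order at any training time. For noiseless targets the error can be of smaller order than our normalization, and then we do not identify its leading term. We give no convergence rates. The hard-edge universality theorem of Tao & Vu (2010) suggests that (5) extends beyond Gaussian data, but we have not proved this.

## A Deterministic calculations

**Sector bounds.** If the arguments of some complex numbers lie in an interval of length $2\pi/3$, the modulus of their sum is at least half the sum of their moduli.

For $k\ge1$, call $z$ *$k$-admissible* if $|\arg z|\le2\pi/3$ and $\nu/2\le|z|\le k\nu$. For $w\in\Gamma$, the point $\lambda+w/t$ is $|w|$-admissible. For $k$-admissible $z$, all $x,u\ge0$, and every finite positive measure $\pi$ on $[0,\infty)$,
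$$\frac{x+\nu}4\le|x+z|\le k(x+\nu),\qquad \Big|1+u\!\int\!\frac{d\pi(x)}{x+z}\Big|\ge\frac1{2k}\Big(1+u\!\int\!\frac{d\pi(x)}{x+\nu}\Big). \tag{6}$$

**The two-point function.** Write (1) as $z=n/m-\sum_ju_jb_j(z)$, and subtract its values at $z$ and $z'$. Since $m(z)-m(z')=(z'-z)m[z,z']$, this gives
$$\Phi(z,z')=1+m[z,z']\sum_ju_j^2b_j(z)b_j(z'),\qquad m[\nu,\nu]=\frac{m(\nu)^2}\Delta . \tag{7}$$
With $\zeta_{-z}=n/m(z)$, equations (1) and (7) are the equations of Bodin and Macris, and $F(z,z')=\tilde f_1(-z,-z')$. In their notation, $F(\infty,\infty)=c_0$ and $F(z,\infty)=c_0-f_2(-z)$. Closing $\Gamma$ around the singularities turns $\bar{\mathcal E}_{\rm gen}(t)$ into their $c_0+\mathcal B_1(t)$.

As a function of $y=1/m(\nu)$, we have $\nu=ny-\sum_j u_jy/(y+u_j)$. Hence
$$\frac{d\nu}{dy}=\Delta>0,\qquad \frac{d\Delta}{dy}=2\sum_j\frac{u_j^2}{(y+u_j)^3}\ge0 .$$
So $\Delta$ is nondecreasing in $\nu$. Under the rescaling $m(\nu)=1$,
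$$n=\nu+\sum_j\frac{u_j}{1+u_j},\qquad \Delta=\nu+\sum_j\frac{u_j}{(1+u_j)^2}\le n,\qquad m''(\nu)\le\frac4{\Delta^2}. \tag{8}$$
The last bound follows from $m''=2\Delta^{-2}+\Delta^{-3}\,d\Delta/dy$ and $d\Delta/dy\le2\Delta$.

**Proof of (2).** Rescale so that $m(\nu)=1$. For a given $p$, put
$$X=\sum_{j\le p}\frac1{1+u_j}\le S_p,\qquad X'=\nu+\sum_{j>p}\frac{u_j}{1+u_j}\le T_p .$$
By (8), $X-X'=p-n$ and
$$\Delta\le X+X'=\sqrt{(p-n)^2+4XX'} .$$
This gives the first inequality. For $p=\#\{j:u_j\ge1\}$, termwise comparison with (8) gives
$$|p-n|\le X+X'\le2\Delta,\qquad S_p+T_p\le4\Delta, \tag{9}$$
which gives the second. ∎

## B The self-averaging regime

### B.1 Moment bounds

In the next two lemmas, $n\ge1$, $\nu\ge0$ and $u_j\ge0$ are arbitrary. We put
$$f(x)=\nu x+\sum_j\frac{u_jx}{1+u_jx},\qquad \Delta=\nu+\sum_j\frac{u_j}{(1+u_j)^2}.$$
Checking each term shows that $f(x)\ge f(1)+(1-1/x)\Delta$ for all $x>0$.

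The first lemma applies Gaussian integration by parts at a random spectral barrier. Barriers defined by a resolvent trace come from Batson et al. (2012).

**Lemma B.1.** *If $f(1)\ge n-4$, $\kappa\ge1$ and $\Delta>28\kappa$, then*
$$\big\|\operatorname{Tr}(K+\nu)^{-1}\big\|_\kappa\le(1-7\kappa/\Delta)^{-1},\qquad \big\|\,\|(K+\nu)^{-1}\|\,\big\|_\kappa\le16/\Delta .$$

*Proof.* By monotone convergence we may assume $\nu>0$. Fix $y>0$. Let $\delta\in(0,\lambda_{\min}(K+\nu))$ be the unique solution of $\delta\operatorname{Tr}(K+\nu-\delta)^{-1}=y$. It is a smooth function of $G$. Put
$$R=(K+\nu-\delta)^{-1},\qquad M=\operatorname{Tr}R=y/\delta,\qquad D=\operatorname{Tr}[(K+\nu)R^2]=M+\delta\operatorname{Tr}R^2 .$$
Then $M\le(n+y)/\nu$ and $D\le(1+y)M$.

Fix a column $g=g_j$ and write $u=u_j$. Differentiating $\delta M=y$ in $g$ gives
$$\nabla\delta=2\delta uR^2g/D,\qquad \nabla M=-2MuR^2g/D .$$
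Therefore
$$\operatorname{div}(Rg)=M-uM\,g^TRg-u\,g^TR^2g+2\delta u\,g^TR^4g/D .$$

Let $\omega(M)=uM^\kappa/(1+uM)$, so that $\omega\le M^{\kappa-1}$ and $\omega'\le\kappa\omega/M$. The field $\omega Rg$ and its derivatives grow at most polynomially. Hence $\mathbb E[\omega\,g^TRg]=\mathbb E\operatorname{div}(\omega Rg)$. Dropping the nonnegative $R^4$ term gives
$$\mathbb E\Big[M^\kappa\frac{uM}{1+uM}\Big]\le\mathbb E\Big[M^\kappa u\,g^TRg+M^{\kappa-1}u\Big(g^TR^2g+\frac{2\kappa}Dg^TR^3g\Big)\Big].$$

Sum over the columns, using $\operatorname{Tr}KR=n+y-\nu M$, $\operatorname{Tr}KR^2\le D$ and $\operatorname{Tr}KR^3\le MD$. We obtain
$$\mathbb E[M^\kappa(f(M)-n)]\le(1+2y+2\kappa)\,\mathbb EM^\kappa .$$
The lower bound on $f$ then gives $(\Delta-7\kappa-2y)\,\mathbb EM^\kappa\le\Delta\,\mathbb EM^{\kappa-1}$. By Hölder's inequality, $\|M\|_\kappa\le\Delta/(\Delta-7\kappa-2y)$ whenever the denominator is positive.

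Finally, $\operatorname{Tr}(K+\nu)^{-1}\le M$ and $\|(K+\nu)^{-1}\|\le1/\delta=M/y$. Let $y\to0$ for the first claim, and take $y=\Delta/8$ for the second. ∎

**Lemma B.2.** *Let $q=g^T(K+\nu)^{-1}g$, where $\nu>0$ and $g$ is an independent standard Gaussian vector. If $f(1)\le n$, $\kappa\ge1$ and $\Delta>28\kappa$, then $\mathbb E[1/q]\le(1-7/\Delta)^{-1}$ and $\|1/q\|_\kappa\le C_\kappa$.*

*Proof.* Discard the columns with $u_j=0$. Replace $\nu$ by $L$ additional columns of variance $\nu/L$. This does not increase $f(1)$, and it recovers $K+\nu$ and $\Delta$ as $L\to\infty$. By Fatou's lemma we may therefore assume $\nu=0$, $U>0$ and $d\ge n$.

In that case $q=\min\{v^TU^{-1}v:(v,-1)\in\ker(G,g)\}$. This kernel is a uniformly distributed subspace of $\mathbb R^{d+1}$ of dimension $\tilde n=d+1-n$. It has the law of $\{(\tilde G^Tc,-\tilde g^Tc):c\in\mathbb R^{\tilde n}\}$, where $(\tilde G,\tilde g)$ is a standard Gaussian $\tilde n\times(d+1)$ matrix. Minimizing over $c$ gives
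$$1/q\overset{\rm law}=\tilde g^T(\tilde GU^{-1}\tilde G^T)^{-1}\tilde g .$$
The model $(\tilde n,U^{-1})$ has the same $\Delta$. Its value of $f(1)$ is $d-f(1)\ge\tilde n-1$. Condition on $\tilde G$ and apply Lemma B.1. ∎

### B.2 Limiting traces

For the rest of this appendix, $m(\nu)=1$ and $\Delta\to\infty$. The points $z,z'$ are $k$-admissible for a fixed $k$, and a prime denotes evaluation at $z'$. Let $R_I(z)$ be $(K+z)^{-1}$ with the columns in $I$ removed, where $|I|\le4$.

For random variables, $O(\cdot)$ and $o(\cdot)$ hold in every $L^\kappa$, uniformly in the indices. A variable that is $O(1)$ and tends to zero in probability is $o(1)$.

Removing four columns lowers $f(1)$ by at most $4$ and $\Delta$ by at most $1$, so both lemmas apply. Together with (6), they give
$$\operatorname{Tr}R_I(\nu)=O(1),\qquad \|R_I\|=O(1/\Delta),\qquad \|R_I\|_F^2=O(1/\Delta). \tag{10}$$

**Lemma B.3.** *$\operatorname{Tr}R_I=m(z)+o(1)$ and $\operatorname{Tr}R_IR_I'=m[z,z']+o(1/\Delta)$.*

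*Proof.* Let $M=\operatorname{Tr}R_I(\nu)$. Lemma B.1 gives $\mathbb EM\le1+o(1)$. Jensen's inequality and Lemma B.2 give $\mathbb E[1/M]\le1+o(1)$. So $\mathbb E[M+1/M-2]\to0$, and $M\to1$ in probability. Since $\Delta$ is nondecreasing in $\nu$, rescaling gives $\operatorname{Tr}R_I(\tilde\nu)/m(\tilde\nu)\to1$ in probability for any sequence $\tilde\nu\ge\nu$.

Let $\pi=\sum_i\rho_i\delta_{\Delta\rho_i}$, where the $\rho_i$ are the eigenvalues of $R_I(\nu)$. Let $\bar\pi$ be the image of $d\mu(x)/(x+\nu)$ under $x\mapsto\Delta/(x+\nu)$. Taking $\tilde\nu=\nu+c\Delta$ shows that, for every $c\ge0$,
$$\int\frac{d(\pi-\bar\pi)(y)}{1+cy}\to0\quad\text{in probability.}$$
These test functions span a dense subspace of $C[0,\infty]$. By (10), the mass and the support of $\pi$ are bounded in probability. By (8), $\bar\pi$ is a probability measure with second moment at most $2$. By truncation and the Arzelà–Ascoli theorem, the convergence is therefore uniform over any family of test functions that is locally equi-Lipschitz and bounded by $C(1+y)$.

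Take $c=(z-\nu)/\Delta$ and $c'=(z'-\nu)/\Delta$, which are bounded because $\nu\le\Delta$. Both measures live on $[0,\Delta/\nu]$, where $|1+cy|\ge1/4$ and $|1+c'y|\ge1/4$ by (6). The test functions $1/(1+cy)$ and $y/((1+cy)(1+c'y))$, extended by constants, give both claims in probability. The moment bounds are in (10). ∎

### B.3 Proof of Result 2.1

Let $J$ be a set of one or two columns, and let $G_J,U_J$ be the corresponding submatrices. Put
$$W=(I+U_JG_J^TR_JG_J)^{-1},\qquad H_J=\sum_{l\notin J}u_l^2\,R_Jg_lg_l^TR_J' .$$
The resolvent identity gives $RG_J=R_JG_JW$. It follows that $T_{JJ}=W$ and
$$G_J^TRR'G_J=W^T(G_J^TR_JR_J'G_J)W',\qquad (T^TT')_{JJ}=W^T(I+G_J^TH_JG_J)W' . \tag{11}$$

For $J=\{j\}$, (6) and Lemma B.2 give
$$(1+u_j)|W|\le2k\Big(1+\frac1{g_j^TR_J(\nu)g_j}\Big)=O(1),\qquad (1+u_j)|b_j|\le2k . \tag{12}$$

For a matrix $H$ independent of $G_J$, the conditional $L^\kappa$ norm of $G_J^THG_J-(\operatorname{Tr}H)I$ is at most $C_\kappa\|H\|_F$. Hence $G_J^TR_JG_J=m(z)I+o(1)$. Inverting $(I+U_J)^{-1}(I+U_JG_J^TR_JG_J)$ then shows that
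$$W(I+U_J)-\operatorname{diag}\big((1+u_j)b_j\big)_{j\in J}\to0\quad\text{in probability.} \tag{13}$$

*Step 1: entries of $G^TRR'G$.* By (10), $\|R_JR_J'\|_F=O(\Delta^{-3/2})$. So (11), (13) and Lemma B.3 give
$$(1+u_i)(1+u_j)\big(g_i^TRR'g_j-\delta_{ij}\,b_jb_j'\,m[z,z']\big)=o(1/\Delta). \tag{14}$$
The moment bound needed here follows from Cauchy–Schwarz, since $(1+u_j)|Rg_j|=O(\Delta^{-1/2})$ by (10) and (12). The same argument proves (14) with $R_I$ in place of $R$, for $|I|\le2$ and $i,j\notin I$.

*Step 2: the matrices $H_J$.* We have $\sum_lu_l^2/(1+u_l)^2\le n$ and $|m[z,z']|\le16/\Delta$. Summing (14) and using (7) gives, for $|J|\le2$,
$$1+\operatorname{Tr}H_J=\Phi(z,z')+o(n/\Delta). \tag{15}$$
The omitted terms $l\in J$ contribute $O(1/\Delta)$, which is negligible because $n\ge\Delta\to\infty$. Next,
$$\|H_J\|_F^2\le\sum_{i,l\notin J}u_i^2u_l^2\,|g_i^TR_J^*R_Jg_l|\,|g_i^TR_J'^*R_J'g_l| .$$
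Apply (14) at $(\bar z,z)$ and at $(\bar z',z')$. The terms $i=l$ sum to $O(n/\Delta^2)$, and the others sum to $o(n^2/\Delta^2)$. Thus $\|H_J\|_F=o(n/\Delta)$.

*Step 3: entries of $T^TT'$.* By (11), (13) and Step 2,
$$(1+u_i)(1+u_j)\big((T^TT')_{ij}-\delta_{ij}\,b_jb_j'\,\Phi\big)=o(n/\Delta). \tag{16}$$
For the moment bound, note that $H_J$ at $(\bar z,z)$ is positive semidefinite. By (6), its trace is at most $16$ times its trace at $(\nu,\nu)$. Hence (11), (12) and (15) give
$$\big\|\,|T\mathbf 1_j|^2\big\|_\kappa\le C_\kappa k^2\,\frac{n}{\Delta(1+u_j)^2} \tag{17}$$
for all large $\Delta$, with a threshold independent of $k$.

*Step 4: summation.* Changing the sign of $g_j$ preserves the law of $G$ and conjugates $T$ by a coordinate reflection. So the off-diagonal entries $(i,j)$ and $(i',j')$ of $T^TT'$ are orthogonal in $L^2$ unless $\{i,j\}=\{i',j'\}$. For deterministic complex vectors $\theta,\tilde\theta$, (16) therefore gives
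$$\mathbb E\Big|\theta^TT^TT'\tilde\theta-\Phi\sum_j\theta_j\tilde\theta_jb_jb_j'\Big|=o(n/\Delta)\,|\theta|_*|\tilde\theta|_* .$$

The same symmetry and (17) give $\mathbb E|T\theta|^2\le Ck^2n|\theta|_*^2/\Delta$. By (7) and (12), $|F|\le Ck^4n|\theta|_*^2/\Delta$. Take $k=\max(|w|,|w'|)$. These bounds are integrable against $|e^{w+w'}|$ on $\Gamma\times\Gamma$, so dominated convergence and (3) finish the proof. ∎

## C The critical regime

We use the fact that the inverse of a nearly square random matrix is close to a matrix of bounded rank, which is also central to Tao & Vu (2010). The parametrization by summable sequences and an escaping mass follows Olshanski & Vershik (1996). Hard-edge eigenvalue laws for correlated and spiked Wishart matrices were studied by Hachem et al. (2016) and Ramírez & Rider (2017). The test error also involves the eigenvectors, and we do not use those results.

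### C.1 An exact reduction

Write $G=(G_H,G_T)$ for the head and tail columns. Let $G_H=O'\Sigma O^T$ be a singular value decomposition. Number the nonzero singular values increasingly by $k\ge1$, and give the $|a|$ null directions the indices $k\le0$. By rotation invariance, we may take $O$ Haar distributed and independent of $\Sigma$. The matrix $O'^TG_T$ is standard Gaussian and independent of $(\Sigma,O)$.

Let $\mathsf S=\sqrt p\,\Sigma$. Let $\xi_i$ be row $p+1-i$ of $\sqrt p\,O$, and let $\eta_j$ be column $j$ of $O'^TG_T$. Define $P,Q,\mathbf h,\mathbf e$ as in Section 2.2, using the finite-$n$ coefficients and no terms of index zero.

For $v=T(z)\theta$ and $\tilde r=(K+z)^{-1}G\theta$, we have
$$v=\theta-UG^T\tilde r,\qquad Gv=z\tilde r .$$
Put $r=O'^T\tilde r$, and write the head of $v$ as $\sqrt p\,Ox$. The tail of $v$ is $(e_j^{(n)}-\gamma_j^{(n)}\eta_j^Tr)_j$. So $Gv=z\tilde r$ is the first equation of (4). The head of $v=\theta-UG^T\tilde r$, multiplied by $\sqrt p\,O^TU_H^{-1}$, is the second. Thus (4) holds exactly at finite $n$, and
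$$\mathcal E_{\rm gen}(t)=p\,|\langle x\rangle|^2+\sum_j\big|\langle e_j^{(n)}-\gamma_j^{(n)}\eta_j^Tr\rangle\big|^2 . \tag{18}$$

Put $\varepsilon_N=\sum_{k>N}s_k^{-2}$. Delete $N$ rows and the same $N$ columns from the smaller of the two Gram matrices of $G_H$. By interlacing, $p\,\varepsilon_N$ is at most the trace of the inverse of what remains. The formula for the mean of an inverse Wishart matrix gives
$$\mathbb E\,\varepsilon_N\le\frac1{N-1}\qquad(N\ge2). \tag{19}$$
Since $s_1$ has a positive limit in law, $\varepsilon_0$ is tight. By Fatou's lemma, (19) also holds for the limiting process, so $s_k\to\infty$ there.

### C.2 An energy inequality

For $\psi=(r,x)$, set
$$\mathcal A\psi=((z+Q)r,\ Px),\qquad \mathcal J\psi=(-\mathsf Sx,\ \mathsf S^Tr),\qquad \|\psi\|_z^2=|z||r|^2+r^*Qr+x^*Px .$$
System (4) reads $(\mathcal A+\mathcal J)\psi=(\mathbf e,\mathbf h)$. Let $z=0$ or $|\arg z|\le2\pi/3$. In any truncation, at finite $n$ or in the limit,
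$$(\mathcal A+\mathcal J)\psi=\mathcal J\chi\quad\Longrightarrow\quad\|\psi-\chi\|_z\le2\|\chi\|_z . \tag{20}$$

Indeed, $(\hat r,\hat x)=\psi-\chi$ satisfies $(\mathcal A+\mathcal J)(\hat r,\hat x)=-\mathcal A\chi$. Pair the first component with $\hat r$, and add the conjugate of the pairing of the second with $\hat x$. The terms in $\mathsf S$ cancel. The left side becomes $z|\hat r|^2+\hat r^*Q\hat r+\hat x^*P\hat x$, whose modulus is at least $\frac12\|\psi-\chi\|_z^2$. The right side has modulus at most $\|\psi-\chi\|_z\|\chi\|_z$. This proves (20).

With $\chi=0$, we see that a null vector of $\mathcal A+\mathcal J$ has zero energy. It is then annihilated by $\mathcal A$, hence by $\mathcal J$, so it lives on the modes $k\le0$. On those modes the energy is almost surely positive definite. At finite $n$ this holds because $z\ne0$ and $P>0$. In the limit it follows from item 3 of Assumptions 2.1. So every truncated system has a unique solution $\psi^N=(r^N,x^N)$, which we extend by zero.

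### C.3 Convergence of finitely many modes

For fixed $N$, the restrictions of $(\mathsf S,P,\mathbf h,Q,\mathbf e)$ to the modes $k\le N$ converge jointly in law to their limiting versions. The three groups $\mathsf S$, $(P,\mathbf h)$ and $(Q,\mathbf e)$ are independent, so we treat them separately.

For $\mathsf S$, this is the hard-edge theorem.

For $(Q,\mathbf e)$, keep the first $j_0$ terms of each sum. The entries of $\sum_{j>j_0}\gamma_j^{(n)}(\eta_j\eta_j^T-I)$ have variance $O(1/j_0)$, because the coefficients decrease and have bounded sum. The vector $\sum_{j>j_0}e_j^{(n)}\eta_j$ is Gaussian and independent of the terms kept. Its variance per mode tends to $e_0^2+\sum_{j>j_0}e_j^2$. Let $n\to\infty$ and then $j_0\to\infty$.

For $(P,\mathbf h)$, the relevant columns of $\sqrt p\,O$ have the law of $\Xi(\Xi^T\Xi/p)^{-1/2}$, where $\Xi$ is a standard Gaussian $p\times(N+a_+)$ matrix. The second factor tends to the identity, so the same argument applies.

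Let $P_0,Q_0$ be the restrictions of $P,Q$ to the modes $k\le0$. It follows that $\|P_0^{-1}\|$ is tight when $a>0$, and $\|(\nu+Q_0)^{-1}\|$ is tight when $a<0$. Since $\mathcal J$ vanishes on these modes, $\sup_{w\in\Gamma}(\|\psi^0\|_z+|x^0|)$ is tight.

### C.4 The remaining modes are negligible

We work at finite $n$, with $0\le N<N'\le\min(n,p)$ and $N+|a|\le p/2$. Constants and tightness are uniform in $n,N,N'$. Since $\nu$ is bounded, $|z|\le C|w|$ on the contour.

Define $\chi=(\chi_r,\chi_x)$, supported on $N<k\le N'$, by
$$(\chi_x)_k=-\frac{(\mathbf e-Qr^N)_k}{s_k},\qquad (\chi_r)_k=\frac{(\mathbf h-Px^N)_k}{s_k}.$$
In the truncation at $N'$ we have $(\mathcal A+\mathcal J)(\psi^{N'}-\psi^N)=\mathcal J\chi$. By (20),
$$\|\psi^{N'}-\psi^N\|_z\le3\|\chi\|_z . \tag{21}$$

*The size of $\chi$.* Let $\mathcal F_N$ be generated by $\mathsf S$ and the modes $k\le N$ of all $\xi_i,\eta_j$. We have
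$$\mathbf e-Qr^N=\sum_j\big(e_j^{(n)}-\gamma_j^{(n)}\eta_j^Tr^N\big)\eta_j,\qquad \mathbf h-Px^N=\sum_i\big(h_i^{(n)}-\alpha_i^{(n)}\xi_i^Tx^N\big)\xi_i .$$
Both coefficient vectors are $\mathcal F_N$-measurable, with squared norm at most $C(1+\|\psi^N\|_z^2)$.

Given $\mathcal F_N$, the higher modes of the $\eta_j$ are standard Gaussian. Independently of them, the higher columns of $O$ form a Haar basis of a space of dimension at least $p/2$. Hence
$$\mathbb E\big[|\chi|^2\mid\mathcal F_N\big]\le C\varepsilon_N(1+\|\psi^N\|_z^2).$$

Given $\mathcal F_N$, the vector $\chi_x$ depends only on the $\eta_j$, whereas $P$ depends only on the $\xi_i$. Averaging over the $\xi_i$ bounds the mean of $\chi_x^*P\chi_x$ by $2|\chi_x|^2\sum_i\alpha_i^{(n)}$. Likewise, averaging $\chi_r^*Q\chi_r$ over the $\eta_j$ gives $|\chi_r|^2\sum_j\gamma_j^{(n)}$. Therefore
$$\mathbb E\big[|\chi|^2+\|\chi\|_z^2\ \big|\ \mathcal F_N\big]\le C|w|\,\varepsilon_N\,(1+\|\psi^N\|_z^2). \tag{22}$$

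*From energy to Euclidean norm.* Let $\hat x=x^{N'}-x^N-\chi_x$, and let $\hat x_+$ be its part on the modes $k\ge1$. The first equation of (4) gives
$$\hat x_+=D(z+Q)(r^{N'}-r^N),$$
where $D$ multiplies mode $k$ by $1/s_k$ for $1\le k\le N'$, and by zero otherwise. By (21),
$$\hat x_+^*(I+P)\hat x_+\le C|w|\,\operatorname{Tr}\big[(I+P)D(I+Q)D^T\big]\,\|\chi\|_z^2 .$$
Given $\mathsf S$, the trace has mean at most $C\varepsilon_0$, so it is tight.

By (20), $\hat x^*P\hat x\le4\|\chi\|_z^2$. The triangle inequality and the tightness of $\|P_0^{-1}\|$ then control $\hat x-\hat x_+$. Altogether,
$$|x^{N'}-x^N|^2\le\Omega\,|w|\,\big(|\chi|^2+\|\chi\|_z^2\big), \tag{23}$$
where $\Omega$ is tight and does not depend on $w$.

*Integration.* For $f\ge0$, write $[f]=\int_\Gamma f\,|e^w|\,|dw|/|w|$. This finite measure has moments of all orders, and $|\langle x\rangle|^2\le C[\,|x|^2]$.

First use (21)–(23) with $N=0$. By the conditional Markov inequality,
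$$\big[\,|w|^2\|\psi^{N'}\|_z^2\big]\quad\text{and}\quad\big[\,|x^{N'}|^2\big]\quad\text{are tight.} \tag{24}$$
Now use (22) and (23) with general $N$, together with (24) and (19). For every $\epsilon>0$ we obtain
$$\lim_{N\to\infty}\ \limsup_{n\to\infty}\ \sup_{N'>N}\ \mathbb P\big(|\langle x^{N'}\rangle-\langle x^N\rangle|>\epsilon\big)=0 . \tag{25}$$

### C.5 Proofs of Results 2.2 and 2.3

*Result 2.2(i).* On a compact part of $\Gamma$, the solution $x^N$ is a continuous function of $w$, $\lambda$, $1/t$ and the finite data of C.3. By (24) and Cauchy–Schwarz, the rest of the contour contributes an amount that is uniformly small in probability. The bound (24) also passes to the limit, so the integral defining $x_\tau^N$ converges almost surely. Hence $\langle x^N\rangle\to x_\tau^N$ in law, jointly for finitely many $N$.

By (25) and the portmanteau theorem, $(x^N_\tau)_N$ is Cauchy in probability. Call its limit $x_\tau$. Taking $N'=\min(n,p)$ in (25) shows that $|\langle x\rangle|^2\to|x_\tau|^2$ in law. The last sum in (18) is at most $C[1+\|\psi\|_z^2]$, which is tight by (24). Divide (18) by $n$ to conclude.

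*Result 2.2(ii).* We may merge the terms with $\gamma_j=0$ into $e_0\eta_0$ without changing the law. So assume $e_0>0$. Fix a mode $k\ge1$ and write
$$x_\tau^N=c^N+e_0\eta_{0,k}\,l^N .$$
Here $(c^N,l^N)$ is independent of the Gaussian variable $\eta_{0,k}$, and $l^N$ is the response to the source $(\mathbf 1_k,0)$. Replacing $\eta_{0,k}$ by an independent copy and subtracting shows that $l^N$, and then $c^N$, converge in probability. Let $l$ be the limit of $l^N$.

Conditionally on all other variables, $|x_\tau|^2$ is a quadratic polynomial in $\eta_{0,k}$ with leading coefficient $e_0^2|l|^2$. So every atom has mass at most $\mathbb P(l=0)$.

The source $(\mathbf 1_k,0)$ equals $\mathcal J\chi$ with $\chi=(0,-\mathbf 1_k/s_k)$. By (20), the corresponding solution satisfies $\|\psi\|_z\le3\sqrt{P_{kk}}/s_k$. Its first equation gives
$$|s_kx_k+1|=|((z+Q)r)_k|\le3\sqrt{(|z|+Q_{kk})P_{kk}}\,/s_k .$$
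Integrating and letting $N\to\infty$ yields $|s_kl_k+1|\le C\sqrt{(1+Q_{kk})P_{kk}}/s_k$. The law of $(P_{kk},Q_{kk})$ does not depend on $k$, and $s_k\to\infty$. Thus $\mathbb P(l=0)\to0$ as $k\to\infty$, and there are no atoms.

*Result 2.2(iii).* Take $p=\#\{j:u_j\ge1\}$. By (9), the quantities $|p-n|$, $\nu$, $\sum\alpha_i^{(n)}$ and $\sum\gamma_j^{(n)}$ are bounded. Also $\sum(h_i^{(n)})^2+\sum(e_j^{(n)})^2\le4|\theta|_*^2=4$. A diagonal extraction gives items 1 and 2.

The identity $X-X'=a$ of Appendix A gives, in the limit,
$$a\le\alpha_0+\sum_{i\ge1}\frac{\alpha_i}{1+\alpha_i},\qquad -a\le\ell+\frac1\tau+\gamma_0+\sum_{j\ge1}\frac{\gamma_j}{1+\gamma_j}.$$
Each fraction in the sums is less than one, and both sequences are nonincreasing. Item 3 follows. ∎

*Result 2.3.* Here $P=I$ and $Q=\gamma_0I$. The vectors $\mathbf h,\mathbf e$ have independent Gaussian entries of variances $\bar h^2,\bar e^2$, and the modes decouple. For $k\le0$ we get $x_k=\mathbf h_k$. For $k\ge1$,
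$$x_k(z)=\mathbf h_k-\frac{s_k^2\mathbf h_k+s_k\mathbf e_k}{s_k^2+\gamma_0+z}.$$
Applying $\langle\cdot\rangle$ gives $(1-s_k^2\phi_k)\mathbf h_k-s_k\phi_k\mathbf e_k$. Summing the squares gives the series. ∎

## D Proof of Result 2.4

*(a) implies (b).* By sign symmetry, $\mathbb E\,\mathcal E_{\rm gen}(t)$ is a sum of nonnegative contributions from the coordinates of $\theta$. Keep only the noise coordinates. Since $\varphi_t(x+\lambda)\ge1/(x+\nu)$,
$$\mathbb E\,\mathcal E_{\rm gen}(t)\ge\sigma^2\Big(1+\mathbb E\operatorname{Tr}\big[GU^2G^T(K+\nu)^{-2}\big]\Big)=(1+o(1))\frac{\sigma^2n}\Delta ,$$
where the equality is (15) with $J=\emptyset$ and $z=z'=\nu$. By Result 2.1, $\bar{\mathcal E}_{\rm gen}(t)\ge(c-o(1))\,n|\theta|_*^2/\Delta$. Dividing the bound of Result 2.1 by this quantity gives (b).

*(b) implies (c).* Take $c_n=\bar{\mathcal E}_{\rm gen}(t)$.

*(c) implies (a).* Suppose that $\Delta$ is bounded along a subsequence, and apply Result 2.2(iii). A tail coordinate with $\gamma_j>0$ is eventually not a noise coordinate. Therefore
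$$e_0^2+\sum_{j\ge1:\gamma_j=0}e_j^2\ge c .$$
By Result 2.2(i) and (ii), $\mathcal E_{\rm gen}(t)/(n|\theta|_*^2)$ converges along a further subsequence to a law without atoms. Under (c), any such limit would be a point mass. This is a contradiction. ∎
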